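# Quasi-Measures Are Rounded Non-Archimedean Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Weydert's quasi-measures take their values in linearly ordered commutative semirings that allow differences and conditioning. Probabilities, ranking measures and cumulative measures are instances. We determine what else his postulates admit, without any Archimedean, continuity or additive cancellation assumption.

- **Representation.** Every such scale embeds into an algebra of real Hahn series rounded to a fixed relative precision. The exponents and the precision are read off the scale itself. Every quasi-measure is the rounding of a finitely additive probability with values in an ordered field.
- **Laws.** A rule between polynomial comparisons of finitely many events holds for all quasi-measures iff it holds for real probabilities and is Lipschitz stable under relative errors. Integer exponents and finitely many digits suffice for counterexamples, and satisfiability is ∃ℝ-complete.

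## 1 INTRODUCTION

An agent who grades beliefs needs a scale on which degrees can be compared, added and conditioned. Since [Cox 46], a basic question has been which scales can do this job. Three answers are familiar.

• *Exact.* Degrees are probabilities, possibly with infinitesimals.

• *Order of magnitude.* Degrees are ranks, and a disjunction is as plausible as its most plausible disjunct [Spohn 88].

• *Mixed.* Degrees consist of a rank and a real weight. These are the cumulative measures of [Weydert 94].

Weydert introduced the third family within a short list of postulates meant to cover every reasonable generalization of probability. He called their models quasi-measures and divided them into three types, according to which quantities are negligible in a sum. He gave examples of each type but no description of all the models. This leaves two questions.

• Do the postulates allow a calculus of belief that is unrelated to probability?

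• Which laws of probability may an agent use when committed to the postulates alone?

We answer both. Every scale satisfying the postulates is part of a floating-point arithmetic with an infinitesimal base. Ranking measures keep only the exponent, cumulative measures also keep one digit, and probabilities keep all digits. The intermediate precisions account for everything else.

The answer to the second question involves only ordinary real probabilities. Take an implication between polynomial inequalities on a finite event algebra, and let its premises fail by a factor $\lambda\ge1$. It holds for all quasi-measures exactly when its conclusion then fails by at most $\lambda^C$, for a constant $C$. This is a stronger requirement than validity in all three familiar calculi.

Section 2 introduces the floating-point algebras and states the embedding theorem. Section 3 supplies the ring theory it needs. Section 4 proves the theorem and represents the measures. Section 5 characterizes their laws.

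## 2 FLOATING-POINT ALGEBRAS

We write $+,\cdot,0,1,<$ for Weydert's $\#,\circ,n,e,\ll$ and keep his numbering of the postulates.

**Definition 2.1** A *valuation algebra* is a commutative semiring $V$ with $0\ne1$ and a linear order (**I.2 – I.5**) such that

**I.6** $x\le y$ implies $x+z\le y+z$,

**I.7** $x<y$ and $z\neq0$ imply $xz<yz$,

**I.8** $x\le y$ implies $x+d=y$ for some $d$,

**I.9** $x\le y$ implies $yw=x$ for some $w$.

A *quasi-measure* is a map $\mathcal R$ from a boolean algebra to $V$ with $\mathcal R(0)=0$, $\mathcal R(1)=1$ and $\mathcal R(A\cup B)=\mathcal R(A)+\mathcal R(B)$ for disjoint $A,B$ (**I.0, I.1**).

By **I.9**, $0$ is the least element. By **I.7**, the non-zero elements form a cancellative monoid. The fractions $x/y$ with $y\ne0$ therefore form a valuation algebra $F\supseteq V$ in which $F^\times=F\setminus\{0\}$ is a group. Put

$$O=\{x\in F\mid x\le 1+\dots+1\text{ for some number of summands}\},$$

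$$E=\{x\in F^\times\mid x,\,x^{-1}\in O\},\qquad N=\{x\in F\mid 1+x=1\}.$$

**Definition 2.2** The *rank group* of $V$ is $\Gamma=F^\times/E$, written additively, with projection $v$ and ordered by $v(x)\ge0$ iff $x\in O$. Its non-negative part is $\Gamma_+$. The *window* of $V$ is $W=\{v(x)\mid x\in O\setminus N\}$.

The set $N$ is closed downwards and under addition, so $ON\subseteq N$. Hence $W$ is an initial segment of $\Gamma_+$, and a non-zero $x\in O$ lies in $N$ iff $v(x)\notin W$. The window consists of the ranks that still make a difference next to $1$.

Valuation algebras can be produced by *rounding*. Let $K$ be an ordered field and $H$ a convex subgroup of $K_{>0}$. Identify non-negative elements that differ by a factor in $H$, and let $\pi:K_{\ge0}\to K_{\ge0}/H$ be the projection. Addition descends to the quotient because $(hx+h'y)/(x+y)$ lies between $h$ and $h'$. With the order

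$$\pi(x)\le\pi(y)\iff x\le\lambda y\ \text{ for some }\lambda\in H,\ \lambda\ge1,$$

the quotient is a valuation algebra and $\pi$ is a monotone homomorphism.

For an ordered commutative group $\Gamma$, the *Hahn field* $\mathbb R((t^\Gamma))$ consists of the series $\sum c_\gamma t^\gamma$ with well-ordered support [Hahn 07]. The *order* of a non-zero series is its least exponent. The series is positive if the corresponding coefficient is. Let $S$ be the ring of series without negative exponents. For an initial segment $W$ of $\Gamma_+$, let $I_W$ be the ideal of those series in $S$ that have no exponent in $W$.

**Definition 2.3** The *floating-point algebra* $\mathcal F(\Gamma,W)$ is $\mathbb R((t^\Gamma))_{\ge0}/H_W$. Here $H_W=1+I_W$ if $W\neq\emptyset$, and $H_\emptyset$ is the group of positive series of order $0$. For $k\ge0$, the *$k$-digit algebra* is $\mathcal F_k=\mathcal F(\mathbb Z,\{0,\dots,k-1\})$.

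A non-zero element is thus an expression $t^\gamma\sum_{\delta\in W}c_\delta t^\delta$, with an exponent and a mantissa. The algebra $\mathcal F(\Gamma,W)$ has rank group $\Gamma$ and window $W$. Weydert's ranking algebras and cumulative algebras are the parts of non-negative rank of $\mathcal F(\Gamma,\emptyset)$ and $\mathcal F(\Gamma,\{0\})$, respectively.

Our main result, proved in Section 4, is the following.

**Theorem 2.1**

1. Every valuation algebra with rank group $\Gamma$ and window $W$ has a rank-preserving embedding into $\mathcal F(\Gamma,W)$.
2. A valuation algebra that contains $\mathcal F(\Gamma,W)$ and has no additional ranks equals $\mathcal F(\Gamma,W)$.

So for each pair $(\Gamma,W)$ there is, up to isomorphism, exactly one maximal scale, and it contains all the others.

We can now place Weydert's types. His principle **SP** says $N=\{0\}$, **SR** says $1\in N$, and **SH** is the remaining case. Call $x$ negligible against $y$ if $y+x=y$. He calls $V$ *hierarchical* if, whenever $x$ is negligible against $y$ and $w\in V$, either $x$ is negligible against $w$ or $w$ is negligible against $y$.

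**Theorem 2.2** Let $V$ have rank group $\Gamma$ and window $W$.

1. **SR** holds iff $W=\emptyset$, and **SP** holds iff $W=\Gamma_+$.
2. $V\cap O$ embeds into a cumulative algebra iff $W=\{0\}$.
3. $V$ is hierarchical iff $W$ is closed under addition.

**Proof:**

1. This follows from the definition of $W$.

2. The condition $W=\{0\}$ says that $1+x=1$ holds exactly when all natural multiples of $x$ are below $1$. This is true in substructures of cumulative algebras. The converse is **2.1.1**.

3. The cases involving $0$ are trivial. The others say that $(x/w)(w/y)\in N$ forces one factor into $N$. Any two elements of $F^\times$ can be written as $x/w$ and $w/y$ with $x,w,y\in V$. So the condition means that $F^\times\setminus N$ is closed under multiplication. Its set of ranks is $\{\gamma<0\}\cup W$, which is closed under addition iff $W$ is. ∎

Earlier structure theorems cover special cases. With strictly monotone addition one is led to ordered fields [Arnborg, Sjödin 00; see also Hannula 23]. With a multiplicative Archimedean axiom one is led to the real or the tropical numbers [Fritz 20]. The signed counterparts of the hierarchical algebras are the stringent ordered hyperfields, classified in [Bowler, Su 21] and [Maxwell, Smith 23].

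Reading a valued field up to a relative error is an idea of [Krasner 57]. Whether every abstract valued hyperfield arises in this way is known for windows coming from convex subgroups [Linzi, Touchard 22] and for rank group $\mathbb Z$. The general case is left open in [Linzi 26]. Theorem **2.1** allows every rank group and every window. It provides an embedding, and does not decide that question about quotients.

## 3 CHAIN RINGS

The differences given by **I.8** need not be unique, and forcing uniqueness leads to rings with zero divisors. This section describes those rings. All rings are commutative.

**Definition 3.1** A *real chain ring* is a ring $R\supseteq\mathbb Q$ whose ideals are linearly ordered by inclusion, together with a homomorphism $\mathrm{st}:R\to\mathbb R$ whose kernel is the maximal ideal $\mathfrak m$.

- An *extension* of $R$ is a real chain ring $R'\supseteq R$ whose map st extends that of $R$, and in which every element is a unit times an element of $R$.
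- $R$ is *maximal* if it has no proper extension.
- $R$ is *complete* if every chain of cosets of ideals has a common point.

In a chain ring, two cosets that meet are comparable by inclusion. Also, every non-zero element of a free $R$-module has the form $rb$, where $r\in R$ and $b$ has a coordinate equal to $1$.

The ring $S$, with st the constant term, is complete. Indeed, a coset prescribes the coefficients on an initial segment of $\Gamma_+$, and the union of a chain of such prescriptions has well-ordered support. The non-zero quotients of $S$ are then complete too.

A local ring is *henselian* if simple residue roots of monic polynomials lift to roots. We use these standard facts [Engler, Prestel 05; Stacks].

- In a henselian ring, simple residue roots of non-monic polynomials lift as well. The ring $S$ is henselian.
- Let $D$ be a valuation domain. Let $D'$ be its henselization, or the localization of $D[X]/(g)$ at a simple residue root of a monic $g$. Then $D'$ is a valuation domain in which every element is a unit times an element of $D$.
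- A local homomorphism from $D$ to a henselian ring extends to a local homomorphism on the henselization.
- A flat local homomorphism of local rings is injective.

The last fact gives our way of building extensions.

**(E)** Let $T$ be a flat $R$-algebra, and let $\mathrm{st}:T\to\mathbb R$ extend st, with kernel $\mathfrak p$. If every element of $T$ becomes in $T_\mathfrak p$ a unit times an element of $R$, then $T_\mathfrak p$ is an extension of $R$.

**Theorem 3.1** Let $R$ be a real chain ring.

1. $R$ has a maximal extension.
2. If $R$ is complete and st is onto, then $R$ is maximal.
3. If $R$ is maximal, it is henselian and has a subfield that st maps onto $\mathbb R$.

**Proof:**

1. Let $R'$ be an extension. For each non-zero $r\in R$, choose representatives of the cosets of $rR'$. Write $x\in R'$ as its representative plus $ry$, and put $d_r(x)=\mathrm{st}(y)$. This is well defined because no unit annihilates $r$. If $x-x'=ur\ne0$ with $u$ a unit, then $d_r(x)-d_r(x')=\mathrm{st}(u)\ne0$. Hence $|R'|\le|\mathbb R^R|$. Extensions are closed under composition and unions of chains, so repeated proper extension must stop.

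2. Let $z$ lie in an extension $R'$. The sets $C_a=\{b\in R\mid z-b\in(z-a)R'\}$, for $a\in R$, form a chain of cosets. Take a common point $b$ and write $z-b=ur$ with $u$ a unit and $r\in R$. Choose $c\in R$ with $\mathrm{st}(c)=\mathrm{st}(u)$. From $b\in C_{b+cr}$ we get $ur\in(u-c)rR'$. As $u-c$ is not a unit, $r=0$. So $z=b\in R$.

3. The prime ideals form a chain, so the nilradical $\mathfrak n$ is prime and $D=R/\mathfrak n$ is a valuation domain. Let $f\in R[X]$ be monic with a simple residue root $\alpha$. Since $D$ is integrally closed, the monic irreducible factors of $f$ over its fraction field have coefficients in $D$. Lift the one with residue root $\alpha$ to a monic $g\in R[X]$. Put $T=R[X]/(g)$ and $\mathrm{st}(X)=\alpha$. Then $T$ is free over $R$, and $T/\mathfrak nT$ is a domain.

   Let $b\in T$ have a coordinate $1$. It is non-zero in $T/\mathfrak nT$, and hence in its localization. By the second fact above, $b=us+\nu$ in $T_\mathfrak p$, with $u$ a unit, $s\in R\setminus\mathfrak n$ and $\nu\in\mathfrak nT_\mathfrak p$. Since $\mathfrak n\subseteq s\mathfrak m$, the element $b$ is a unit times $s$. So **(E)** applies, and $T_\mathfrak p=R$ by maximality.

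   The image $\xi\in R$ of $X$ has residue $\alpha$, and $f(\xi)$ is nilpotent. Finitely many Newton steps now give a root of $f$. Thus $R$ is henselian.

   Let $k$ be a maximal subfield of $R$. Then $\mathrm{st}(k)=\mathrm{st}(R)$. Otherwise we could enlarge $k$, either by any lift of a transcendental residue or by a lifted root of the minimal polynomial of an algebraic one. Now $T=R\otimes_k\mathbb R$ is free over $R$, with $T/\mathfrak mT=\mathbb R$. Elements with a coordinate $1$ lie outside $\mathfrak mT$, so **(E)** applies. Maximality gives $\mathrm{st}(R)=\mathbb R$. ∎

The harder task is to derive completeness from maximality. Division in $R$ is ambiguous, so we must record how each coset of a chain sits inside the earlier ones.

**Definition 3.2** A *zoom* of ordinal length $\kappa>0$ is a family of polynomials $\ell_{\rho\sigma}=b_{\rho\sigma}+c_{\rho\sigma}Y$, for $\rho<\sigma<\kappa$, with $b_{\rho\sigma}\in R$, $c_{\rho\sigma}\in\mathfrak m$ and $\ell_{\rho\sigma}\circ\ell_{\sigma\tau}=\ell_{\rho\tau}$. We put $\ell_{\rho\rho}=Y$. Its *core* is $\bigcap_\sigma\ell_{0\sigma}(R)$. A *thread* is a family $(y_\rho)_{\rho<\kappa}$ in $R$ with $y_\rho=\ell_{\rho\sigma}(y_\sigma)$ for all $\rho<\sigma$.

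**Theorem 3.2** Suppose that every decreasing sequence of cosets of length at most $\kappa$ has a common point. Then each point of the core of a zoom of length $\kappa$ is the first term of a thread.

**Proof:** We choose the $y_\sigma$ recursively, keeping $y_\sigma\in\ell_{\sigma\tau}(R)$ for all $\tau\ge\sigma$. At stage $\sigma>0$, consider the two decreasing sequences of cosets

$$\Phi_\rho=\ell_{\rho\sigma}^{-1}(y_\rho)\quad(\rho<\sigma),\qquad \Psi_\tau=\ell_{\sigma\tau}(R)\quad(\sigma\le\tau<\kappa).$$

Every $\Phi_\rho$ meets every $\Psi_\tau$, because $y_\rho\in\ell_{\rho\tau}(R)=\ell_{\rho\sigma}(\Psi_\tau)$. So they are comparable. Either each $\Psi_\tau$ contains some $\Phi_\rho$, or some $\Psi_\tau$ is contained in all $\Phi_\rho$. In both cases the intersection of the two sequences together equals the intersection of one of them, and is non-empty. Take $y_\sigma$ in it. ∎

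**Theorem 3.3** Let $R$ be henselian and let $(\ell_{\rho\sigma})$ be a zoom with empty core. For every $f\in R[Y]$ and every $\rho$ there is $\sigma\ge\rho$ such that $f\circ\ell_{\rho\sigma}=rg$, with $r\in R$ and $g\in1+\mathfrak m[Y]$.

**Proof:** Say that $f$ has *type* $d$ if $f=rg$, where $r\in R$ and the reduction $\bar g$ modulo $\mathfrak m$ is non-zero of degree $d$. The zero polynomial has type $0$. We use the following observation.

(∗) Let $h=\sum h_iY^i\ne0$ satisfy $h_i\in\mathfrak mh_e$ for all $i>e$. Then $h$ has type at most $e$, with a cofactor $g$ whose coefficients vanish wherever those of $h$ do.

To see this, take for $r$ one of $h_0,\dots,h_e$ that divides the others. Choose the quotient $1$ in its place, $0$ for vanishing coefficients, and quotients in $\mathfrak m$ for $i>e$.

In particular, every polynomial has a type $d$. We argue by induction on $d$, for all $\rho$ at once. Type $0$ is the assertion. So let $d\ge1$. We may assume that $\bar f$ itself has degree $d$.

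The derivative $f^{(d-1)}$ has a reduction of degree $1$, hence a root $\xi\in R$. Write $f(\xi+Z)=\sum a_iZ^i$. Then $a_{d-1}=0$, $a_d$ is a unit, and $a_i\in\mathfrak m$ for $i>d$.

There is $\sigma>\rho$ with $\xi\notin\ell_{\rho\sigma}(R)$, since otherwise $\ell_{0\rho}(\xi)$ would lie in the core. Write $\ell_{\rho\sigma}=\xi+b+cY$. Then $b\notin cR$, so $c=b\mu$ with $\mu\in\mathfrak m$. Therefore

$$f\circ\ell_{\rho\sigma}=h(1+\mu Y),\qquad\text{where } h(X)=\sum a_ib^iX^i .$$

If $h=0$ we are done. Otherwise (∗) gives $h=rg$, where $\bar g$ is non-zero, has degree at most $d$, and has no term in $X^{d-1}$. In characteristic zero, such a polynomial is not divisible by $(X-1)^d$. So in $g(1+Z)=\sum u_iZ^i$ some $u_e$ with $e<d$ is a unit.

By (∗), the polynomial $g(1+\mu Y)=\sum u_i\mu^iY^i$ has type at most $e$. Hence $f\circ\ell_{\rho\sigma}$ has type less than $d$, and the induction hypothesis at $\sigma$ completes the proof. ∎

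**Definition 3.3** A *monomial map* for $R$ is a map $\theta:\Gamma_+\to R$ with $\theta(0)=1$, $\theta(\gamma+\delta)=\theta(\gamma)\theta(\delta)$ and $\theta(\gamma)\in\mathfrak m$ for $\gamma>0$, such that every non-zero element of $R$ is a unit times some $\theta(\gamma)$.

**Theorem 3.4** Let $R$ be a maximal real chain ring with a monomial map $\theta$. Then there is a surjective homomorphism $\varphi:S\to R$ that preserves st and satisfies $\varphi(t^\gamma)=\theta(\gamma)$.

**Proof:** By **3.1.3**, $R$ is henselian and we may assume $\mathbb R\subseteq R$.

*Step 1: $R$ is complete.* Suppose not. Take a strictly decreasing sequence $(C_\rho)_{\rho<\kappa}$ of cosets with empty intersection and with $\kappa$ least. Then $\kappa$ is a limit ordinal. Pick $a_\rho\in C_\rho\setminus C_{\rho+1}$, and write $a_{\rho+1}-a_\rho$ as a unit times $\theta(\gamma_\rho)$. Then

$$C_\rho\supseteq a_\rho+\theta(\gamma_\rho)R\supsetneq C_{\rho+1}.$$

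So the $\gamma_\rho$ increase strictly, and the middle cosets decrease with empty intersection. This remains true after resetting $a_0=0$ and $\gamma_0=0$.

We build a zoom with slopes $c_{\rho\sigma}=\theta(\gamma_\sigma-\gamma_\rho)$ and with $\ell_{0\sigma}=a_\sigma+\theta(\gamma_\sigma)Y$. Suppose it is defined for indices below $\tau$, where $0<\tau<\kappa$. Its core contains $a_\tau$. By **3.2** and the minimality of $\kappa$, there is a thread $(y_\rho)_{\rho<\tau}$ with $y_0=a_\tau$. Put $\ell_{\rho\tau}=y_\rho+\theta(\gamma_\tau-\gamma_\rho)Y$. The thread equations give $\ell_{\rho\sigma}\circ\ell_{\sigma\tau}=\ell_{\rho\tau}$. The resulting zoom of length $\kappa$ has empty core.

Let $T$ be the direct limit of the polynomial rings $R[Y_\rho]$ along the maps $Y_\rho\mapsto\ell_{\rho\sigma}(Y_\sigma)$. It is flat over $R$. The slopes lie in $\mathfrak m$, so $T/\mathfrak mT=\mathbb R$. By **3.3**, every element of $T$ lies in $R\cdot(1+\mathfrak mT)$. So **(E)** applies, and $T_{\mathfrak mT}=R$ by maximality. The image of $Y_0$ then lies in the core, a contradiction.

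*Step 2: construction of $\varphi$.* For a field $L$ with $\mathbb R(t^\Gamma)\subseteq L\subseteq\mathbb R((t^\Gamma))$, put $S_L=L\cap S$. This is a real chain ring, with maximal ideal $\mathfrak m_L$. Consider the pairs $(L,\varphi)$ where $\varphi:S_L\to R$ is an $\mathbb R$-algebra homomorphism with $\varphi(t^\gamma)=\theta(\gamma)$. Such a $\varphi$ maps $\mathfrak m_L$ into $\mathfrak m$, so it preserves st.

There is such a pair with $L=\mathbb R(t^\Gamma)$. In that case $S_L$ is the monoid ring $\mathbb R[t^{\Gamma_+}]$ localized at the elements with non-zero constant term. By Zorn's lemma, take a maximal pair.

The henselization of $S_L$ maps locally into both $S$ and $R$. The map into $S$ is injective, since each element is a unit times an element of $S_L$. Its image is a valuation ring dominated by $S$, and so equals $S_{L'}$ for its fraction field $L'$. By maximality, $S_L$ is henselian.

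Suppose some series $x$ lies outside $L$. We may assume that $x$ has order $0$. The orders of $x-a$, for $a\in S_L$, have no maximum, because the leading term of $x-a$ can be added to $a$. Choose a well-ordered sequence $a_\rho\in S_L$, with $a_0=0$, such that the orders $\gamma_\rho$ of $x-a_\rho$ increase strictly and are cofinal among these orders. Put

$$y_\rho=\frac{x-a_\rho}{t^{\gamma_\rho}},\qquad \ell_{\rho\sigma}=\frac{a_\sigma-a_\rho}{t^{\gamma_\rho}}+t^{\gamma_\sigma-\gamma_\rho}Y .$$

This is a zoom over $S_L$, and $y_\rho=\ell_{\rho\sigma}(y_\sigma)$. Its core in $S_L$ is empty by cofinality.

Let $T=\bigcup_\rho S_L[y_\rho]\subseteq S$. For non-zero $f\in S_L[Y]$, Theorem **3.3** shows that $f(x)$ is a non-zero element of $S_L$ times an element of $1+\mathfrak m_LT$. The latter is a unit of $S$. It follows that $x$ is transcendental over $L$, and that $S_{L(x)}$ is the localization of $T$ at $1+\mathfrak m_LT$.

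Applying $\varphi$ to the coefficients gives a zoom over $R$. By Step 1 and **3.2**, it has a thread $(z_\rho)$. The assignments $y_\rho\mapsto z_\rho$ extend $\varphi$ to $T$. They send $1+\mathfrak m_LT$ to units, so $\varphi$ extends to $S_{L(x)}$. This contradicts maximality. Hence $S_L=S$.

*Step 3: surjectivity.* The ring $\varphi(S)$ is complete and has residue field $\mathbb R$. It contains every $\theta(\gamma)$, so $R$ is an extension of it. Apply **3.1.2**. ∎

The plan of this section follows the theory of maximal valued fields of Krull and [Kaplansky 42], and the use of $f^{(d-1)}$ is the classical Tschirnhaus transformation. That theory cannot simply be quoted, because a chain ring need not be a quotient of a valuation domain [Fuchs, Salce 01]. Zooms and threads take the place of division.

## 4 ROUNDED MEASURES

We return to a valuation algebra $V$, with $F,O,E,N,v$ as in Section 2.

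**Proof of Theorem 2.1:** Suppose first that $1+1=1$. Then addition is maximum, $E=\{1\}$ and $W=\emptyset$. So $v$ identifies $F$ with $\mathcal F(\Gamma,\emptyset)$, and both parts follow.

Now let $1+1\ne1$. The natural numbers are then distinct in $F$, since $m+1=m$ with $m\ge1$ would give $2m=m$ and $2=1$. So $\mathbb Q_{\ge0}\subseteq F$. For $x\in O$, let $\mathrm{st}(x)$ be the real number with the same position among the rationals. By monotony, $\mathrm{st}:O\to\mathbb R$ is a semiring homomorphism. It is positive exactly on $E$.

*The ring of differences.* Let $R$ be the ring of formal differences of elements of $O$, with canonical map $\varepsilon:O\to R$. Thus $\varepsilon(x)=\varepsilon(y)$ iff $x+z=y+z$ for some $z\in O$. It has four properties.

(a) Every element of $R$ is $\pm\varepsilon(d)$ for some $d\in O$. This is **I.8**.

(b) $\varepsilon(d)=0$ iff $d\in N$. Indeed, $z+d=z$ means $d\in zN$, and $zN\subseteq N$ for $z\in O$. For the converse take $z=1$.

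(c) $\varepsilon$ is injective on $E$. If $x\in E$, $y=x+d$ and $\varepsilon(x)=\varepsilon(y)$, then $d\in N$. So $d/x\in N$ and $y=x$.

(d) $R$ is a real chain ring. If $x\le y\neq 0$ in $O$, then $x/y\in O$. By (a), of any two elements of $R$ one therefore divides the other. The map st extends to $R$, and the elements outside its kernel are the units $\pm\varepsilon(x)$ with $x\in E$.

*A monomial map.* Let $\tilde R$ be a maximal extension of $R$. By **3.1.3**, the multiplicative group $U=\{y\in\tilde R\mid\mathrm{st}(y)>0\}$ is divisible. The homomorphism $\varepsilon:E\to U$ therefore extends to a homomorphism $u:F^\times\to U$. For non-zero $x\in O$ put

$$\theta(v(x))=\varepsilon(x)\,u(x)^{-1}.$$

This is well defined because $u=\varepsilon$ on $E$. By (a), it is a monomial map for $\tilde R$. By (b), $\theta(\gamma)=0$ iff $\gamma\notin W$. Theorem **3.4** gives a surjection $\varphi:S\to\tilde R$. Every non-zero series in $S$ is a unit times some $t^\gamma$, so the kernel of $\varphi$ is $I_W$.

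*The embedding.* For $x\in F^\times$ choose $s_x\in S$ with $\varphi(s_x)=u(x)$. This series has a positive constant term and is unique up to a factor in $1+I_W$. So

$$\iota(x)=\pi\big(t^{v(x)}s_x\big),\qquad\iota(0)=0$$

defines a multiplicative, rank-preserving map $F\to\mathcal F(\Gamma,W)$. If $\iota(x)=1$, then $x\in E$ and $\varepsilon(x)=1$, so $x=1$ by (c). Hence $\iota$ is injective.

For additivity it is enough to show $\iota(1+x)=1+\iota(x)$ for $0<x\le1$. Here $1+x\in E$, and

$$\varphi\big(1+t^{v(x)}s_x\big)=1+\theta(v(x))\,u(x)=\varepsilon(1+x)=u(1+x).$$

So $1+t^{v(x)}s_x$ is an admissible choice of $s_{1+x}$, as required. By **I.8**, an additive map is monotone. This proves part 1.

*Maximality.* Take $V=\mathcal F(\Gamma,W)$. The map $\pi(s)\mapsto s+I_W$ on $O$ induces an isomorphism $R\cong S/I_W$, by (a) and (b). So $R$ is maximal by **3.1.2**.

Let $V'\supseteq V$ have no additional ranks, and form its ring $R'$ and group $E'$. By (a) and (b), $R'$ is an extension of $R$, so $R'=R$. By (a) and (c), $E'=E$. Every non-zero element of $V'$ is an element of $V$ times one of $E'$. Hence $V'=V$. ∎

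We may now regard every quasi-measure as having values in $\mathcal F(\Gamma,W)$. It remains to choose unrounded values for all events at once. A *probability* with values in an ordered field is understood to be non-negative, normalized and finitely additive.

**Theorem 4.1** Let $\mathcal R$ be a quasi-measure on an arbitrary boolean algebra, with rank group $\Gamma$ and window $W$.

1. If $W\ne\emptyset$ or the event algebra is finite, then $\mathcal R=\pi\circ P$ for a probability $P$ with values in $\mathbb R((t^\Gamma))$.
2. If $W=\emptyset$, the same holds with $\mathbb R$ replaced by an ultrapower $\mathbb R^*$.

**Proof:**

1. On a finite algebra, choose a preimage under $\pi$ for the value of each atom. Their sum lies in $H_W$. Divide by it and extend additively.

   For an arbitrary algebra and $W\neq\emptyset$, consider unknowns $p_A\in S$ with the constraints
   $$p_1=1,\qquad p_{A\cup B}=p_A+p_B\ \ (A\cap B=0),\qquad p_A\in\pi^{-1}(\mathcal R(A)).$$
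   Each set $\pi^{-1}(\mathcal R(A))$ has the form $s+sI_W$, so it is a coset of an ideal. By the finite case, every finite set of constraints is solvable. Add a maximal set of equations $p_A=s$ that preserves this property.

   Fix $A$. The solutions of a finite set of constraints form a coset of an $S$-module, so the values they allow for $p_A$ form a coset of an ideal. Any two of these cosets meet. By completeness of $S$ they have a common point $s$, and by maximality the equation $p_A=s$ is already present. Thus every unknown has received a value, and these values satisfy all the constraints.

2. Choose a probability $P_{\mathcal C}$ as above for each finite subalgebra $\mathcal C$. Take an ultrafilter containing all the sets $\{\mathcal C\mid A\in\mathcal C\}$. For $\mathcal R(A)\ne0$, the leading coefficients of the $P_{\mathcal C}(A)$ define a positive $c(A)\in\mathbb R^*$. The terms $c(A)t^{v(\mathcal R(A))}$ define a quasi-measure with values in the one-digit rounding of $\mathbb R^*((t^\Gamma))$. Lift it by the argument of part 1, which works over any ordered coefficient field. ∎

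That ranks can be read as orders of infinitesimal probabilities goes back to [Spohn 88]. Nonstandard representations of conditional and lexicographic probabilities are studied in [Halpern 10] and [Brickhill, Horsten 18]. These results start from a given calculus, whereas **4.1** starts from the postulates. The ring $R$ is the ordered analogue of the ring attached to a valued hyperfield by Tolliver, following Deligne [see Linzi 26]. The compactness argument in **4.1** is the usual one for linearly compact modules [Zelinsky 53].

## 5 BELIEF LAWS

We can now say what the postulates mean in terms of real probabilities. Fix a finite event algebra. A *term* is built from $0$, $1$ and values $\mathcal R(A)$ by addition and multiplication.

**Definition 5.1** A *rule* is a statement
$$p_1\le q_1\wedge\dots\wedge p_m\le q_m\ \to\ r_1\le s_1\vee\dots\vee r_l\le s_l$$
between terms. It *holds with tolerances* $(\lambda,\mu)$ if every real probability satisfying $p_i\le\lambda q_i$ for all $i$ satisfies $r_j\le\mu s_j$ for some $j$. It is *stable* if, for some natural number $C$, it holds with tolerances $(\lambda,\lambda^C)$ for all real $\lambda\ge1$.

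Every boolean combination of comparisons is equivalent to a conjunction of rules. After clearing denominators, this covers comparisons of conditional values and statements of conditional independence. Stability is a Lipschitz condition on logarithms of ratios, the kind of error used for belief change in [Chan, Darwiche 05].

**Theorem 5.1** For every rule, the following are equivalent.

1. It holds for all quasi-measures.
2. It holds for all quasi-measures with values in $\mathcal F_0,\mathcal F_1,\mathcal F_2,\dots$
3. It is stable.

**Proof:** We use Tarski's theorem that all real closed fields satisfy the same first-order sentences. In particular, universal sentences true in $\mathbb R$ hold in every ordered field.

*3 ⇒ 1.* Let $\mathcal R$ satisfy the premises, and write $\mathcal R=\pi\circ P$ by **4.1**. There is $\lambda\ge1$ in $H_W$ such that $P$ satisfies $p_i\le\lambda q_i$ for all $i$. For fixed $C$, stability is a universal sentence. So $P$ satisfies $r_j\le\lambda^Cs_j$ for some $j$. Since $\lambda^C\in H_W$, the quasi-measure $\mathcal R$ satisfies $r_j\le s_j$.

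*1 ⇒ 3.* Suppose that every $C$ has a counterexample $(P_C,\lambda_C)$. In a non-principal ultrapower of $\mathbb R$, these give $P$ and $\lambda\ge1$ with $p_i\le\lambda q_i$ and $r_j>\lambda^Cs_j$, for all $i,j$ and all natural $C$. Round by the convex subgroup generated by $\lambda$. The resulting quasi-measure violates the rule.

*1 ⇔ 2.* One direction is trivial. For the other, let $\Sigma(\delta)$ be the following system, whose unknowns are a probability $P$ and a number $\eta$:
$$0<\eta\le1,\qquad p_i\le(1+\delta\eta)\,q_i\ \ (\text{all } i),\qquad r_j>(1+\eta)\,s_j\ \ (\text{all } j).$$
It suffices to prove three claims.

(a) *If the rule fails with $W=\emptyset$, it fails in $\mathcal F_0$.* Write the value of each event, including $\mathcal R(1)=1$, as a sum over atoms. Record which atoms have value $0$ and which summand is largest in each sum. Failure then becomes a finite system of homogeneous linear inequalities, weak or strict, in the ranks of the atoms. A system of this kind that is solvable in an ordered commutative group is solvable in $\mathbb Q$, and hence in $\mathbb Z$.

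(b) *If the rule fails with $W\ne\emptyset$, then $\Sigma(\delta)$ has a real solution for every $\delta>0$.* Lift the counterexample to $P$. All $r_j$ are positive. For $s_j\ne0$, the number $r_j/s_j-1$ is positive and lies outside $I_W$. Let $\eta$ be the least among $1$ and the halves of these numbers. Since $I_W$ is a convex real subspace, $1+\delta\eta$ exceeds all of $H_W$ for each rational $\delta>0$. So $\Sigma(\delta)$ is solvable in an ordered field, and therefore in $\mathbb R$. Solvability is preserved when $\delta$ increases.

(c) *If $\Sigma(\delta)$ has a real solution for every $\delta>0$, the rule fails in some $\mathcal F_k$.* The real Puiseux series form a real closed field, so they contain a solution for $\delta=t$. Replacing $t$ by a suitable power gives a solution in $\mathbb R((t^{\mathbb Z}))$ with $\delta$ of positive order. Let $k$ be the order of $\delta\eta$. The order of $\eta$ is non-negative and less than $k$. Rounding to $k$ digits sends $1+\delta\eta$ to $1$ and keeps $1+\eta$ above $1$. So the rounded measure violates the rule. ∎

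By the completeness theorem of first-order logic, condition 1 means derivability from Weydert's postulates. If we add the cancellation law $x+z=y+z\to x=y$, then $W=\Gamma_+$, nothing is rounded, and exactly the rules of real probability become derivable. Thus *a rule of probability is stable iff it can be derived without additive cancellation.*

The two calculi studied by Weydert correspond to weaker forms of stability. The second is in the spirit of the ε-semantics of [Adams 75].

**Theorem 5.2**

1. A rule holds for all ranking measures iff, for some $C$, it holds with tolerances $(\lambda,\lambda^C)$ for all $\lambda\ge2$.
2. A rule holds for all cumulative measures iff for every $\mu>1$ there is $\lambda>1$ such that it holds with tolerances $(\lambda,\mu)$.

**Proof:**

1. A rounding satisfies $1+1=1$ iff $2\in H$. Repeat the first two arguments of **5.1** with $\lambda\ge2$.

2. Assume the tolerance condition, and lift a cumulative measure satisfying the premises to $P$. Then $p_i\le\lambda q_i$ for every rational $\lambda>1$. So for every rational $\mu>1$, some $j$ has $r_j\le\mu s_j$. One $j$ works for all $\mu$, and its comparison holds after rounding.

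   Conversely, suppose some $\mu>1$ has counterexamples for all $\lambda=1+1/n$. Take their ultraproduct and round by the numbers infinitely close to $1$. This violates the rule in an algebra with window $\{0\}$. Apply **2.2.2**. ∎

The following examples show how the criterion is used.

**Unconditional laws:** A polynomial inequality valid for all real probabilities is stable with $C=0$. So it holds for all quasi-measures, however it was originally proved.

**Positive correlation:** Let the outcomes form a finite distributive lattice, with $\mathcal R(a)\mathcal R(b)\le\mathcal R(a\vee b)\mathcal R(a\wedge b)$ for all outcomes $a,b$. Then $\mathcal R(A)\mathcal R(B)\le\mathcal R(A\cap B)$ for upward closed $A,B$. Indeed, the four functions theorem [Ahlswede, Daykin 78], applied to $P,P,\lambda P,P$, gives tolerances $(\lambda,\lambda)$. So the FKG inequality holds for all quasi-measures.

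**Fair coins:** Put $x=\mathcal R(A)$ and $y=\mathcal R(-A)$. The rule
$$x^2+y^2\le2xy\ \to\ x\le y$$
says, together with its mirror image, that a coin is fair if two independent tosses are no more likely to agree than to differ. It holds for probabilities, ranking measures and cumulative measures. But an error $\epsilon$ in the premise allows an error of order $\sqrt\epsilon$ in the conclusion. Accordingly, it fails in $\mathcal F_2$, for $x=(1+t)/2$ and $y=(1-t)/2$.

**Unbounded precision:** For $k\ge1$, the rule $1+x^{k+1}\le1\to1+x^k\le1$ holds in $\mathcal F_0,\dots,\mathcal F_k$. It fails in $\mathcal F_{k+1}$ for $x=t$. So no fixed number of digits suffices in **5.1.2**.

Nevertheless, reasoning about all these calculi at once has the same complexity as polynomial reasoning about real probabilities [Ibeling et al. 23]. Recall that ∃ℝ is the class of problems reducible in polynomial time to the existential theory of the reals.

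**Theorem 5.3** Let events be given by propositional formulas. Deciding whether a boolean combination of comparisons between terms is satisfied by some quasi-measure is ∃ℝ-complete.

**Proof:** *Membership.* Nondeterministic guesses are allowed, since they can be encoded by real variables with values $0$ and $1$. Guess the truth values of the comparisons. This leaves the question whether a single rule fails.

Suppose it mentions $n$ events, and lift a counterexample to $P$. Carathéodory's theorem holds over every ordered field. So some probability supported on at most $n+1$ truth assignments gives these events the same values. Guess those assignments.

By (a)–(c), the rule fails on the resulting algebra iff it fails in $\mathcal F_0$ or $\Sigma(\delta)$ is solvable for all $\delta>0$. The first alternative is in NP, by the guesses in (a) and linear programming.

For the second, $\Sigma(\delta)$ has polynomially many unknowns, and its degrees and coefficient lengths are polynomially bounded. Quantifier elimination therefore expresses its solvability by sign conditions on integer polynomials in $\delta$ whose coefficients have at most exponential length [Basu et al. 06, Chapter 14]. Their positive roots exceed $\delta_0=2^{-2^L}$, for a polynomially bounded $L$. So solvability is constant on $(0,\delta_0]$. By monotony in $\delta$, it is enough to test $\Sigma(\delta_0)$, and $\delta_0$ is defined by $L$ squarings.

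*Hardness.* Solvability of strict quadratic inequalities over $\mathbb R$ is ∃ℝ-hard, as it includes the realizability of simple planar order types [Mnëv 88, Shor 91]. Replace each unknown by $(\mathcal R(A_i)-\mathcal R(B_i))/\mathcal R(G)$, using distinct propositional letters. Clear denominators, move negative monomials to the other side, and add $\mathcal R(G)>0$.

A real solution gives a probability satisfying these comparisons. Conversely, strict inequalities pass from $\pi\circ P$ to $P$. So a satisfying quasi-measure gives a solution in an ordered field, and hence in $\mathbb R$. ∎

The small-support argument is that of [Fagin et al. 90]. Replacing "all sufficiently small $\delta$" by repeated squaring is a device used in [Bürgisser, Cucker 09].

Finally, the link with probability depends on **I.8**, which Weydert motivated by the freedom to give a subevent any smaller value.

**Theorem 5.4** There is a structure satisfying all the postulates except **I.8** in which some event has
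$$\mathcal R(A)^2+\mathcal R(-A)^2<2\,\mathcal R(A)\,\mathcal R(-A).$$
It does not embed into any rounding of an ordered field.

**Proof:** In $\mathbb R[X]/(X^3)$, take $0$ and the elements $a+bX+cX^2$ with $a>0$. They form a semiring whose non-zero elements are invertible. Order it lexicographically by $(a,b,-c)$. Addition preserves this order. Multiplication by a non-zero member multiplies the lowest term of any difference by a positive real, which gives **I.7**. Since $0$ is least and division is possible, **I.9** holds.

Put $\mathcal R(A)=(1+X)/2$ and $\mathcal R(-A)=(1-X)/2$. The two sides of the inequality are $(1+X^2)/2$ and $(1-X^2)/2$, and the first is smaller. Every rounding of an ordered field satisfies $2xy\le x^2+y^2$. ∎

Truncated polynomial semifields of this kind appear in [Fritz 21]. Our results also use the linearity of the order throughout, and make no claim about partially ordered scales such as those of [Darwiche, Ginsberg 92].

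## References

[Adams 75] E. W. Adams. *The Logic of Conditionals.* Reidel, 1975.

[Ahlswede, Daykin 78] R. Ahlswede, D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[Arnborg, Sjödin 00] S. Arnborg, G. Sjödin. Bayes rules in finite models. *ECAI*, 2000.

[Basu et al. 06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, 2006.

[Bowler, Su 21] N. Bowler, T. Su. Classification of doubly distributive skew hyperfields and stringent hypergroups. *J. Algebra* 574, 2021.

[Brickhill, Horsten 18] H. Brickhill, L. Horsten. Triangulating non-Archimedean probability. *Rev. Symb. Logic* 11, 2018.

[Bürgisser, Cucker 09] P. Bürgisser, F. Cucker. Exotic quantifiers, complexity classes, and complete problems. *Found. Comput. Math.* 9, 2009.

[Chan, Darwiche 05] H. Chan, A. Darwiche. A distance measure for bounding probabilistic belief change. *Int. J. Approx. Reasoning* 38, 2005.

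[Cox 46] R. T. Cox. Probability, frequency and reasonable expectation. *Amer. J. Phys.* 14, 1946.

[Darwiche, Ginsberg 92] A. Darwiche, M. Ginsberg. A symbolic generalization of probability theory. *AAAI*, 1992.

[Engler, Prestel 05] A. J. Engler, A. Prestel. *Valued Fields.* Springer, 2005.

[Fagin et al. 90] R. Fagin, J. Y. Halpern, N. Megiddo. A logic for reasoning about probabilities. *Inform. Comput.* 87, 1990.

[Fritz 20, 21] T. Fritz. Abstract Vergleichsstellensätze for preordered semifields and semirings I, II. arXiv:2003.13835, arXiv:2112.05949.

[Fuchs, Salce 01] L. Fuchs, L. Salce. *Modules over Non-Noetherian Domains.* AMS, 2001.

[Hahn 07] H. Hahn. Über die nichtarchimedischen Größensysteme. *Sitzungsber. Akad. Wiss. Wien* 116, 1907.

[Halpern 10] J. Y. Halpern. Lexicographic probability, conditional probability, and nonstandard probability. *Games Econ. Behav.* 68, 2010.

[Hannula 23] M. Hannula. Conditional independence on semiring relations. arXiv:2310.01910.

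[Ibeling et al. 23] D. Ibeling, T. Icard, K. Mierzewski, M. Mossé. Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659.

[Kaplansky 42] I. Kaplansky. Maximal fields with valuations. *Duke Math. J.* 9, 1942.

[Krasner 57] M. Krasner. Approximation des corps valués complets de caractéristique p ≠ 0 par ceux de caractéristique 0. *Colloque d'algèbre supérieure*, Bruxelles, 1957.

[Linzi 26] A. Linzi. The norm axiom and factor hyperfields. arXiv:2611.29473.

[Linzi, Touchard 22] A. Linzi, P. Touchard. On the hyperfields associated to valued fields. Preprint, 2022.

[Maxwell, Smith 23] J. Maxwell, B. Smith. Convex geometry over ordered hyperfields. arXiv:2301.12760.

[Mnëv 88] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[Shor 91] P. W. Shor. Stretchability of pseudolines is NP-hard. *Applied Geometry and Discrete Mathematics*, AMS, 1991.

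[Spohn 88] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. *Causation in Decision, Belief Change, and Statistics II*, Kluwer, 1988.

[Stacks] The Stacks Project. Sections "Henselian local rings", "Henselization and strict henselization" and "Extensions of valuation rings".

[Weydert 94] E. Weydert. General belief measures. *UAI*, 1994.

[Zelinsky 53] D. Zelinsky. Linearly compact modules and rings. *Amer. J. Math.* 75, 1953.
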